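\documentclass[11pt]{article}

\usepackage{latexsym}
\usepackage{amsfonts}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\bC}{\boldsymbol{C}}

\begin{document}

\title{Dimension-free tail bounds of the exact order\\ for balanced urn models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
For an urn with a stochastic replacement kernel on any set of colors, we bound the tails of the sum of a bounded function of the draws by second moments at an earlier time. At time $n$, the deviation at probability level $e^{-k}$, $1\le k\le n$, is at most an absolute constant times $k$ times the largest root mean square up to time $n/k$. For countably many colors this order is attained, from the worst initial color and for $n\ge2$, if the column maxima of the replacement matrix are bounded away from zero. For every finite irreducible matrix, with complex eigenvalues and Jordan blocks allowed, we deduce the best Azuma-Hoeffding exponent up to a constant factor, jointly in the time and the deviation.
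\end{abstract}

{\bf 2020 Subject classification:} Primary: 60E15, 60F10, Secondary: 60C05, 60J80.

\section{Introduction}

Let $R$ be a Markov kernel on a measurable space $E$ of colors. For finite $E$ this is a stochastic replacement matrix. Under $P_x$ the urn starts from a ball of color $X_0=x$, its composition at time $n$ is the measure
\[ \bC_n=\sum_{j=0}^n R(X_j,\cdot), \]
and, given ${\mathcal F}_n=\sigma(X_0,\ldots,X_n)$, the next draw $X_{n+1}$ has law $\bC_n/(n+1)$. For a bounded measurable real function $g$ we study
\[ S_n=g(X_0)+\cdots+g(X_n). \]
The choice $g=Rf$ gives the linear combination $\bC_nf=\int f\,d\bC_n$ of the color counts. To start from an arbitrary probability measure $\bC_0$, we adjoin a color $*$, which is never drawn again, and put $X_0=*$ and $R(*,\cdot)=\bC_0$.

If $E$ is finite and $R$ is irreducible, then $\bC_n/(n+1)$ converges almost surely to the stationary law $\pi$. The size of the fluctuations depends on how the real parts of the other eigenvalues compare with $1/2$, see Janson \cite{janson}. Dasgupta \cite{dasgupta} obtained finite time bounds from Azuma's inequality. For two colors and an eigenvector $\xi$ with eigenvalue $\lambda\in(-1,1)$, his main theorem bounds $P(\bC_n\xi-E\bC_n\xi>nt)$ by
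\begin{equation}\label{old}
e^{-cnt^2}\ \ (\lambda<\tfrac12),\qquad e^{-cnt^2/\log n}\ \ (\lambda=\tfrac12),\qquad e^{-cn^{2-2\lambda}t^2}\ \ (\lambda>\tfrac12).
\end{equation}
He also treats three colors with real eigenvalues, and leaves aside complex eigenvalues and longer Jordan chains.

More is known in particular regimes. For fixed $t$ and $n\to\infty$ there are the large deviation principles of Franchini \cite{franchini} and of Budhiraja, Waterbury and Zoubouloglou \cite{bwz}. Shi, Yu and Miao \cite{sym} prove bounds $2e^{-an}$, for large $n$ and an unspecified $a=a(t)$, for two color urns and scalar stochastic approximation. For the elephant random walk, which is a symmetric two color urn, Fan, Hu and Ma \cite{fhm} give moderate deviations when $\lambda\le1/2$, and Gu\'erin, Laulin, Raschel and Simon \cite{glrs} find the tails of the limit law, with the exponent $1/(1-\lambda)$, when $\lambda>1/2$. Moments of each fixed order are bounded in \cite{jp,jansonmom,desmarais}, with constants depending on the order and the urn. Neri and Pinto \cite{np} give explicit polynomial tail bounds. For Markov chains indexed by a fixed tree, Shriver \cite{shriver} proves concentration in terms of a Lipschitz constant of the kernel.

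Our aim is a single estimate which covers all sizes of deviation, does not depend on the number of colors, and is of the right order for each urn and each $g$. For real $t\ge1$ put
\[ B(t)=\sup_x\ \max_{0\le j\le t}\ (E_xS_j^2)^{1/2}. \]
We prove that, with absolute constants $c,C>0$ and for all integers $1\le k\le n$,
\begin{eqnarray*}
\sup_xP_x\big(|S_n|>Ck\,B(n/k)\big)&\le& e^{-k},\\
\sup_xP_x\big(|S_n|\ge ck\,B(n/k)\big)&\ge&(\delta/2)^{Ck}.
\end{eqnarray*}
The first inequality holds for every kernel. The second holds when $n\ge2$, $E$ is countable and every column of $R$ has an entry at least $\delta>0$. In that case the whole tail is determined, up to constants, by second moments. This is in the spirit of Khas'minskii's lemma \cite{khas} for additive functionals of Markov processes and of Lata{\l}a's two-sided moment estimates \cite{latala} for independent sums, though we use neither.

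In the setting of (\ref{old}) the three exponents become
\[ nt^2,\qquad nt^2/\log(e/t),\qquad nt^{1/(1-\lambda)}\qquad(0<t\le1), \]
and these cannot be improved for large $n$ and small $t$. We obtain the corresponding exponent for every finite irreducible $R$.

Section 2 proves the upper bound, through a Bernstein inequality with explicit constants. Section 3 proves the lower bound. Section 4 specializes to finitely many colors, first in terms of eigenvalues and then in terms of the mixing time. An elementary comparison of second moments is left to the Appendix.

\section{Arbitrary colors}

We write $\|\cdot\|$ for the supremum norm, and assume $g\not\equiv0$. The letters $c,C$ denote positive constants whose values may change.

\begin{theorem}\label{upper}
There is an absolute constant $C$ such that for every Markov kernel $R$, every bounded measurable $g$, every color $x$ and all integers $1\le k\le n$,
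\[ P_x\big(|S_n|>CkB(n/k)\big)\le e^{-k},\qquad (E_x|S_n|^k)^{1/k}\le CkB(n/k). \]
\end{theorem}

The proof uses two known representations. In the first, ball $j+1$ chooses a parent uniformly among the balls $0,\ldots,j$, and takes its color from $R(y,\cdot)$, where $y$ is the color of the parent. This is the random recursive tree representation of Bandyopadhyay and Thacker \cite{bt} and Mailler and Marckert \cite{mm}.

Fix $1\le k\le n$. For $0\le i\le k$, let family $i$ consist of ball $i$ and the balls $j\in(k,n]$ whose most recent ancestor in $\{0,\ldots,k\}$ is $i$; compare Chauvin, Mailler and Pouyanne \cite{cmp}. The family sizes grow as a classical P\'olya urn, and a ball joining a family chooses its parent uniformly within it. Hence, given $X_0=x_0,\ldots,X_k=x_k$, we have $S_n=Y_0+\cdots+Y_k$, where
\begin{itemize}
\item the sizes $(\nu_0,\ldots,\nu_k)$ are uniform on the $\binom nk$ vectors of positive integers with sum $n+1$;
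\item given the sizes, the $Y_i$ are independent, and $Y_i$ has the law of $S_{\nu_i-1}$ under $P_{x_i}$.
\end{itemize}
We call any sum of this form, with arbitrary $x_0,\ldots,x_k$, a $(k,n)$-{\em sum}.

The second representation is the embedding of Athreya and Karlin \cite{ak}, in which every ball has children at rate one. The number $N_u$ of balls at time $u$ is independent of the sequence $(X_j)$, and
\[ P(N_u=j)=e^{-u}(1-e^{-u})^{j-1},\qquad j\ge1. \]
Put $Z_u=S_{N_u-1}$, $m_u(x)=E_xZ_u$ and $q_u(x)={\rm Var}_x(Z_u)$. The ages and colors at time $u$ of the children of ball $0$ form a Poisson process on $[0,u]\times E$ with intensity $dv\,R(x,dy)$, and these children start independent copies of the process. Thus $Z_u-g(x)$ is a compound Poisson variable, so that
\begin{equation}\label{mq}
m_u=g+\int_0^uRm_v\,dv,\qquad q_u=\int_0^uR(m_v^2+q_v)\,dv.
\end{equation}
These functions are bounded on bounded time intervals, since $|Z_u|\le\|g\|N_u$. Solving the linear equations gives
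\begin{equation}\label{mq2}
m_u=e^{uR}g,\qquad q_u=\int_0^ue^{(u-r)R}R(m_r^2)\,dr.
\end{equation}
Define
\[ \beta(s)=\sup_{0\le u\le s}\|m_u^2+q_u\|^{1/2}. \]
This computable quantity is equivalent to $B$, by the following proposition, which is proved in the Appendix.

\begin{proposition}\label{compare}
For $t,L\ge1$ and $s\ge0$ we have $B(t)/4\le\beta(\log t)\le16B(t)$, and
\[ B(Lt)\le6L^{3/2}B(t),\qquad \beta(s+\log L)\le384L^{3/2}\beta(s). \]
\end{proposition}

The main step is that two moments of $Z_s$ control its Laplace transform, with no loss depending on $s$ or $R$.

\begin{proposition}\label{laplace}
If $\theta$ is real and $|\theta|\beta(s)\le1/16$, then for every $x$,
\[ \log E_xe^{\theta Z_s}\le\theta m_s(x)+\Big(\frac12+8|\theta|\beta(s)\Big)\theta^2q_s(x). \]
\end{proposition}

{\bf Proof:} The cases $s=0$ and $\theta=0$ are trivial. Otherwise, replacing $g$ by $\theta g$, we may take $\theta=1$ and $\epsilon=\beta(s)\in(0,1/16]$. We shall construct functions $z_u$ with $0\le z_u\le(\frac12+8\epsilon)q_u$ such that $W_u=m_u+z_u$ satisfies
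\begin{equation}\label{super}
W_u\ge g+\int_0^uR(e^{W_v}-1)\,dv,\qquad 0\le u\le s.
\end{equation}

To see that this suffices, let $Z_u^{(i)}$ be the sum of $g$ over the balls of generation less than $i$ present at time $u$, plus the sum of $W_{\rm age}({\rm color})$ over those of generation $i$. Put $w^{(i)}_u(x)=\log E_x\exp Z_u^{(i)}$. Then $w^{(0)}=W$, and the exponential formula for Poisson processes gives
\[ w_u^{(i+1)}=g+\int_0^uR(e^{w_v^{(i)}}-1)\,dv. \]
By (\ref{super}) and induction, $w^{(i)}\le W$ for all $i$. Almost surely $Z_s^{(i)}=Z_s$ for large $i$, so Fatou's lemma gives $\log E_xe^{Z_s}\le W_s(x)$, as required.

To construct $z$ we expand the variance in powers of $R$ and give each term its own weight. For $0\le r<s$ and $j\ge0$ let
\[ h_{r,j}=\frac{(s-r)^j}{j!}R^{j+1}(m_r^2)\ge0,\qquad \tau_{u,r}=\frac{u-r}{s-r}\quad(r\le u\le s). \]
By (\ref{mq2}),
\begin{equation}\label{h}
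q_u=\sum_{j\ge0}\int_0^u\tau_{u,r}^j\,h_{r,j}\,dr,\qquad \sum_{j\ge0}\int_0^sh_{r,j}\,dr=q_s\le\epsilon^2.
\end{equation}
The weights are the polynomials
\[ a_j(\tau)=\tau^j\Big(\frac12+\epsilon(b_j+\tau^j)\Big),\qquad b_j=7-6\Big(\frac34\Big)^j. \]
Here $a_0=\frac12+2\epsilon$ is constant, $a_j(0)=0$ for $j\ge1$, and $0\le a_j(\tau)\le(\frac12+8\epsilon)\tau^j\le\tau^j$ on $[0,1]$. Moreover, on $[0,1]$,
\begin{equation}\label{gain}
\frac{a_{j+1}'(\tau)}{j+1}-a_j(\tau)=\epsilon\tau^j\Big(\frac32\Big(\frac34\Big)^j+\tau^j(2\tau-1)\Big)\ge\frac\epsilon2\tau^{2j}.
\end{equation}
Indeed, $2\tau-1\ge1/2$ if $\tau\ge3/4$, and $(3/4)^j\ge\tau^j$ otherwise. Now set
\[ z_u=\sum_{j\ge0}\int_0^ua_j(\tau_{u,r})\,h_{r,j}\,dr. \]
By (\ref{h}) we have $0\le z_u\le(\frac12+8\epsilon)q_u\le\epsilon^2$. By (\ref{h}) and the Cauchy-Schwarz inequality,
\begin{equation}\label{cs}
z_u^2\le\epsilon^2\sum_{j\ge0}\int_0^u\tau_{u,r}^{2j}\,h_{r,j}\,dr.
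\end{equation}
Write $a_j(\tau_{u,r})=a_j(0)+\int_r^ua_j'(\tau_{v,r})(s-r)^{-1}dv$, and note that $h_{r,j+1}/(s-r)=Rh_{r,j}/(j+1)$. Tonelli's theorem, followed by (\ref{gain}) and (\ref{cs}), gives
\begin{eqnarray}
z_u&=&\int_0^uR\Big(a_0m_v^2+\sum_{j\ge0}\int_0^v\frac{a_{j+1}'(\tau_{v,r})}{j+1}\,h_{r,j}\,dr\Big)dv\nonumber\\
&\ge&\int_0^uR\Big(z_v+a_0m_v^2+\frac{z_v^2}{2\epsilon}\Big)dv.\label{z}
\end{eqnarray}
On the other hand $|W_v|\le2\epsilon$, and therefore
\[ e^{W_v}-1-W_v\le\frac{1+\epsilon}2W_v^2\le\frac{(1+\epsilon)(1+2\epsilon)}2\Big(m_v^2+\frac{z_v^2}{2\epsilon}\Big)\le a_0m_v^2+\frac{z_v^2}{2\epsilon}. \]
Adding (\ref{z}) to the first equation of (\ref{mq}) now yields (\ref{super}). \hfill $\Box$

\medskip
We return to discrete time. The next theorem applies in particular to $T=S_n$, by conditioning on ${\mathcal F}_k$.

\begin{theorem}\label{bern}
Let $T$ be a $(k,n)$-sum and $s=\log(n/k)$. For every $t>0$,
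\[ P\Big(\frac k{k+1}T>k\|m_s\|+\sqrt{2k\|q_s\|\,t}+16\beta(s)t\Big)\le e\sqrt k\,e^{-t}. \]
Furthermore,
\begin{equation}\label{explicit}
P\big(|T|>103k\beta(s)\big)\le e^{-k},\qquad (E|T|^k)^{1/k}\le32e^2k\beta(s).
\end{equation}
\end{theorem}

{\bf Proof:} Write $\beta=\beta(s)$ and $p=k/n$, and omit family $i$. Each possible vector of the remaining $k$ sizes has probability $1/\binom nk$. For $k$ independent copies of $N_s$ the same vector has probability at least $p^k(1-p)^{n-k}$. The numbers $\rho_j=e^{-j}j^j/j!$, with $\rho_0=1$, are decreasing, so
\[ \binom nkp^k(1-p)^{n-k}=\frac{\rho_k\rho_{n-k}}{\rho_n}\ge\rho_k\ge\frac1{e\sqrt k}. \]
It follows that $Ee^{\theta(T-Y_i)}\le e\sqrt k\prod_{j\ne i}E_{x_j}e^{\theta Z_s}$. The average of $T-Y_i$ over $i$ is $kT/(k+1)$. By convexity and Proposition \ref{laplace}, for $0\le\theta\le1/(16\beta)$,
\begin{equation}\label{mgf}
E\exp\Big(\frac{\theta kT}{k+1}\Big)\le e\sqrt k\,\exp\Big(\theta k\|m_s\|+\frac{1+16\theta\beta}2\,\theta^2k\|q_s\|\Big).
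\end{equation}
The first assertion follows from Markov's inequality and $1+y\le1/(1-y)$, $0\le y<1$, with the usual Bernstein choice $\theta=\sqrt{2t}/(\sqrt{k\|q_s\|}+16\beta\sqrt{2t})$.

Apply that assertion to $g$ and $-g$ with $t=3k$. Since $2(1+\sqrt6+48)<103$ and $2e\sqrt k\le e^{2k}$, we get the first part of (\ref{explicit}). Finally, (\ref{mgf}) for $\pm g$ with $\theta=1/(16\beta)$ gives $Ee^{|T|/(32\beta)}\le e^{3k}$. The moment bound follows from $y^k\le k^ke^{y-k}$, $y\ge0$. \hfill $\Box$

\medskip
Theorem \ref{upper} follows from (\ref{explicit}) and Proposition \ref{compare}.

\medskip
{\bf Remark:} Suppose $R\xi=\lambda\xi$ with $\lambda$ real and $\|\xi\|\le1$. Let $\bC_0$ be arbitrary and $g=R\xi$. Then $m_u=\lambda e^{\lambda u}\xi$ on $E$ and $m_u(*)=e^{\lambda u}\bC_0\xi$, so
\[ \beta(s)^2\le\max(1,e^{2\lambda s})+\lambda^2e^s\int_0^se^{(2\lambda-1)u}du. \]
Thus (\ref{explicit}) is a fully explicit bound for $\bC_n\xi$, for any number of colors and uniformly in $\lambda$ across the value $1/2$.

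\section{Countably many colors: the lower bound}

In this section $E$ is countable.

\begin{theorem}\label{lower}
There are absolute constants $c,C>0$ with the following property. Suppose that for every color $x$ there is a color $y$ with $R(y,x)\ge\delta>0$. Then for every bounded $g$ and all integers $n\ge2$ and $1\le k\le n$,
\[ \sup_xP_x\big(|S_n|\ge ckB(n/k)\big)\ge(\delta/2)^{Ck}. \]
\end{theorem}

The hypothesis holds for every finite irreducible matrix. It holds with $\delta=1/\Delta$ for simple random walk on any graph whose degrees lie between $1$ and $\Delta$.

We first find one family which deviates by order $\beta(s)$, and then make about $k$ families do so together. For $0<a<1$ consider the event
\[ H(a,s)=\{Z_s\ge a\beta(s),\ \ ae^s\le N_s\le e^s/a\}. \]
Since $P(N_s=j)\le e^{-s}$ and $EN_s=e^s$, and by Proposition \ref{laplace} with $\theta=\pm1/(16\beta(s))$,
\begin{equation}\label{basic}
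P(N_s<ae^s)\le a,\qquad P(N_s>e^s/a)\le a,\qquad E_xZ_s^4\le C\beta(s)^4,
\end{equation}
where $C$ is absolute.

\begin{proposition}\label{one}
There is an absolute constant $a\in(0,1)$ such that, under the hypothesis of Theorem \ref{lower}, for each $s\ge0$ there is a color $y$ with $P_y(H(a,s))\ge a\delta$, possibly after replacing $g$ by $-g$.
\end{proposition}

{\bf Proof:} Normalize $\beta(s)=1$. Suppose first that $E_yZ_s^2>10^{-3}$ for some $y$. By (\ref{basic}) and the Paley-Zygmund inequality for $Z_s^2$, the probability $P_y(|Z_s|\ge1/50)$ is at least an absolute constant. We choose the more likely sign, and then $a$ small enough in (\ref{basic}).

Otherwise $m_s^2+q_s\le10^{-3}$ everywhere. By (\ref{mq}), $q_u$ is nondecreasing in $u$, and $u\mapsto m_u(x)$ is $1$-Lipschitz on $[0,s]$. Since $\beta(s)=1$, there are $x$ and $u_0\le s$ such that, after a choice of sign, $m_{u_0}(x)\ge0.9$. As $|m_s(x)|\le0.1$, the interval $I=[u_0,u_0+0.4]$ lies in $[0,s]$, and $m_u(x)\ge1/2$ on $I$.

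Start from a color $y$ with $R(y,x)\ge\delta$. Let $D$ count the children of ball $0$ which have color $x$ and whose age at time $s$ lies in $I$. It is Poisson with mean $0.4R(y,x)$, so $P(D=0)\ge1/2$ and $P(D=1)\ge\delta/5$. Let $N'$ and $Z'$ be the size and the sum left after these children and their descendants are removed.

The pair $(N',Z')$ is independent of $D$ and equals $(N_s,Z_s)$ when $D=0$. Its law is therefore at most twice that of $(N_s,Z_s)$. Also $N'\le N_s$. Hence
\[ Z'\ge-1/8\quad\mbox{and}\quad ae^s\le N'\le e^s/(2a), \]
except with probability at most $0.128+4a$. Given $D=1$, the removed family has sum at least $1/4$ and size at most $e^s/(2a)$, except with probability at most $0.016+2a$, by the inequalities of Chebyshev and Markov. For $a\le1/20$ the exceptional probabilities add to less than $1/2$. So $P_y(H(a,s))\ge\delta/10$. \hfill $\Box$

\begin{proposition}\label{many}
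For each $a\in(0,1)$ there is an integer $A=A(a)$ with the following property. Let $y_0,y_1,\ldots$ be colors with $R(y_{i+1},y_i)\ge\delta$ for all $i$. Suppose that $s\ge0$, $P_{y_0}(H(a,s))\ge\eta>0$ and $\kappa=ne^{-s}\ge A$. Then for some color $x$,
\begin{equation}\label{amp}
P_x\big(S_n\ge a^2\kappa\beta(s)/8\big)\ge(\delta\eta/2)^{A\kappa}.
\end{equation}
Suppose further that the color set is $E\cup\{*\}$, where $E$ is finite, $R$ is irreducible on $E$ and all $y_i\in E$. Then (\ref{amp}) holds for $x=*$, with $A$ depending only on $a$ and the matrix $R$ on $E$.
\end{proposition}

{\bf Proof:} Write $\beta=\beta(s)$ and fix an integer $M\ge2$ with
\begin{equation}\label{M}
103\cdot384\,(4/a)^{3/2}\le aM/2.
\end{equation}
The interval $[\max(1,ae^s),e^s/a]$ is covered by $J=J(a)$ or fewer windows $[w,(1+1/M)w]$ with $1\le w\le e^s/a$. For one of them,
\begin{equation}\label{window}
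P_{y_0}\big(Z_s\ge a\beta,\ w\le N_s\le(1+1/M)w\big)\ge\eta/J.
\end{equation}
Put
\[ l=\Big\lfloor\frac{n+1}{(M+2)w}\Big\rfloor,\qquad G=Ml,\qquad K=G+l-1. \]
If $A\ge(M+2)^2/a$, then $l\ge M+2$, and consequently
\begin{equation}\label{sizes}
(M+2)lw\le n+1\le(M+3)lw,\qquad a\kappa/4\le G\le2\kappa/a.
\end{equation}
Also $K\le\min(n,2G)$. We split the urn into families at time $K$. The $G$ families $l,\ldots,K$ will produce the deviation, and the first $l$ families will absorb the remaining balls.

{\em Step 1: the colors up to time $K$.} Let $L_0=K+1$, $L_1=l$, and $L_{i+1}=\lceil L_i/2\rceil$ for $i\ge1$, up to the first index $i_0$ with $L_{i_0}=1$. Start from $x=y_{i_0}$, and prescribe $X_j=y_i$ for $L_{i+1}\le j<L_i$, $0\le i<i_0$. When such a ball $j$ is drawn, at least $L_{i+1}/3$ earlier balls have color $y_{i+1}$, and the total mass is $j\le(M+1)L_{i+1}$. Hence
\begin{equation}\label{force}
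P_x(X_l=\cdots=X_K=y_0)\ge\Big(\frac\delta{3(M+1)}\Big)^K.
\end{equation}

For the last assertion of the proposition, let $d=|E|$, let $\rho$ be the least positive entry of $R$ on $E$, and enlarge $A$ so that $l>d$. By irreducibility, $X_1,\ldots,X_d$ are all different with $P_*$-probability at least $(\rho/d)^d$. On this event we follow the prescription for $j>d$ only. The number of earlier balls of color $y_{i+1}$ is then at least
\[ \max(1,L_{i+1}/3-d-1)\ge L_{i+1}/(3(d+2)). \]
So (\ref{force}) holds for $x=*$ with the extra factor $(\rho/d)^d(d+2)^{-K}$.

{\em Step 2: the last $G$ families.} Condition on ${\mathcal F}_K$, within the event in (\ref{force}). Fix integers $\nu_l,\ldots,\nu_K$ in $[w,(1+1/M)w]$, and let $n'=n+1-\sum_{i=l}^K\nu_i$. By (\ref{sizes}), $lw\le n'\le3lw$ and $en/K\le7w$. The probability that the last $G$ families have these sizes is
\[ \binom{n'-1}{l-1}\Big/\binom nK\ge\frac{w^{l-1}}{(7w)^K}\ge(49w)^{-G}\ge\Big(\frac a{49}\Big)^G\prod_{i=l}^KP(N_s=\nu_i). \]
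Here we used $(u/v)^v\le\binom uv\le(eu/v)^v$, $w\le e^s/a$ and $P(N_s=j)\le e^{-s}$. Multiply by $\prod_{i=l}^KP_{y_0}(S_{\nu_i-1}\ge a\beta)$, sum over the sizes, and use (\ref{window}). We find that, with conditional probability at least $(a\eta/(49J))^G$, each of these families has size in the window and sum at least $a\beta$.

{\em Step 3: the first $l$ families.} Condition also on the sizes and sums of the last $G$ families, within the event of Step 2. Then $Y_0+\cdots+Y_{l-1}$ is an $(l-1,n'-1)$-sum, and $(n'-1)/(l-1)\le4w\le4e^s/a$. By (\ref{explicit}), Proposition \ref{compare} and (\ref{M}), its absolute value is at most $aG\beta/2$ with probability at least $1/2$.

When all three events occur, $S_n\ge aG\beta/2\ge a^2\kappa\beta/8$. Since $K\le2G\le4\kappa/a$, the product of the three probabilities is at least $(\delta\eta/2)^{A\kappa}$ if $A$ is large enough. \hfill $\Box$

\medskip
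{\bf Proof of Theorem \ref{lower}:} Take $a$ from Proposition \ref{one} and $A=A(a)$. If $k\ge A$, apply Proposition \ref{many} with $s=\log(n/k)$ and $\eta=a\delta$, and use $\beta(s)\ge B(n/k)/4$. If $k<A\le n$, use the result for $A$ in place of $k$, together with $B(n/k)\le6A^{3/2}B(n/A)$.

It remains to treat $2\le n<A$, where $kB(n/k)\le A^2\|g\|$. Choose $y_0$ with $|g(y_0)|\ge\|g\|/2$, and $y_1,y_2$ with $R(y_1,y_0)\ge\delta$ and $R(y_2,y_1)\ge\delta$. Each of the three sequences
\[ (y_1,y_0,\ldots,y_0),\qquad(y_2,y_1,\ldots,y_1,y_0),\qquad(y_2,y_1,\ldots,y_1) \]
of length $n+1$ has probability at least $(\delta/n)^n$, when the urn starts from its first color. The sum of the first two values of $S_n$, minus the third, is $(n+1)g(y_0)$. So one of the three has $|S_n|\ge\|g\|/2$. \hfill $\Box$

\medskip
{\bf Remark:} Under the hypotheses of Theorem \ref{lower}, the two bounds together give
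\[ c(\delta/2)^C\,kB(n/k)\le\sup_x(E_x|S_n|^k)^{1/k}\le CkB(n/k). \]
A power of $\delta$ proportional to $k$ is needed in Theorem \ref{lower}. Indeed, let $E=\{0,1\}$, $R(x,1)=\delta\le1/2$ for both $x$, $g(x)=x$ and $k=n$. Then $B(1)\ge1$, while $P_x(S_n\ge cn)\le2^n\delta^{cn-1}$.

\section{Finitely many colors, with real, complex or repeated eigenvalues}

Let $R$ be an irreducible $d\times d$ stochastic matrix, $d\ge2$, with stationary law $\pi$. Let $f$ be a real vector. Subtracting a constant, we assume $\pi f=0$. We also assume $g=Rf\ne0$, since otherwise $\bC_nf$ does not change with $n$.

Write $g=\sum_zg_z$, where $g_z$ lies in the generalized eigenspace of the eigenvalue $z\in\mathbb{C}$. Let $\lambda$ be the largest real part of a $z$ with $g_z\ne0$. Since $\pi g=0$, we have $\lambda<1$. Let $r\ge0$ be the largest integer such that $(R-z)^rg_z\ne0$ for some $z$ with real part $\lambda$. For $0<t\le1$ put $\ell(t)=\log(e/t)$ and
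\[ \psi(t)=\begin{cases}t^2,&\lambda<1/2,\\ t^2/\ell(t)^{2r+1},&\lambda=1/2,\\ \big(t/\ell(t)^r\big)^{1/(1-\lambda)},&\lambda>1/2.\end{cases} \]

\begin{theorem}\label{finite}
There are positive constants $c,C,t_0,n_0$, depending only on $R$ and $f$, such that for every initial probability vector $\bC_0$,
\begin{align*}
P(\bC_nf-E\bC_nf>nt)&\le e^{-cn\psi(t)},&&n\ge1,\ \ 0<t\le1,\\
P(\bC_nf-E\bC_nf>nt)&\ge c\,e^{-Cn\psi(t)},&&n\ge n_0,\ \ 0<t\le t_0.
\end{align*}
The same bounds hold for $P(\bC_nf>nt)$, with a factor $2$ in the upper one.
\end{theorem}

{\bf Proof:} We adjoin $*$, so that $\bC_nf=S_n$ under $P_*$. Constants, including those implied by $\asymp$, depend only on $R$ and $f$.

We first determine $\beta$. The component of $m_u=e^{uR}g$ belonging to $z$ is $e^{zu}\sum_ju^j(R-z)^jg_z/j!$, and $m_u\ne0$ for all $u$. By the equivalence of norms,
\[ \max_{x\in E}|m_u(x)|\asymp\pi(m_u^2)^{1/2}\asymp(1+u)^re^{\lambda u},\qquad u\ge0. \]
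By (\ref{mq2}), $\pi q_s=\int_0^se^{s-u}\pi(m_u^2)\,du$. Writing $P_\pi=\sum_x\pi_xP_x$, we obtain
\[ \max_{x\in E}E_xZ_s^2\asymp E_\pi Z_s^2\asymp\phi(s)^2,\qquad \phi(s)=(1+s)^be^{(1-\alpha)s}, \]
where $(\alpha,b)$ equals $(\frac12,0)$, $(\frac12,r+\frac12)$ and $(1-\lambda,r)$ in the three cases. Equation (\ref{mq}) then gives $E_*Z_s^2\le C\phi(s)^2$. Thus $\beta\asymp\phi$.

For $0<p\le1$ let $\gamma(p)=p^\alpha\ell(p)^b$. We have $\psi(t)=(t/\ell(t)^b)^{1/\alpha}$ and $\ell(\psi(t))\asymp\ell(t)$. Hence, for real $1\le\kappa\le n$ and $0<p\le p'\le1$,
\begin{equation}\label{gamma}
\kappa\beta\Big(\log\frac n\kappa\Big)\asymp n\gamma\Big(\frac\kappa n\Big),\qquad\gamma(\psi(t))\asymp t,\qquad\gamma(p)\le C\Big(\frac p{p'}\Big)^{\alpha/2}\gamma(p').
\end{equation}
By Proposition \ref{compare} we also have $(E_*S_n^2)^{1/2}\le Cn\gamma(1/n)$.

For the upper bound take $k=\lfloor c_1n\psi(t)\rfloor$ with $c_1\in(0,1)$ small, and suppose first that $k\ge1$. By (\ref{gamma}), $c_1$ can be chosen so that $(103+32e^2)k\beta(\log(n/k))\le nt$. The second part of (\ref{explicit}) bounds $|E_*S_n|$. The first part then bounds the probability, with either centering, by $e^{-k}\le e^{-c_1n\psi(t)/2}$.

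If $k=0$, then $n\psi(t)<1/c_1$, and the bound with the factor $2$ is trivial. In this case $\gamma(\psi(t))^2\ge cn\psi(t)\gamma(1/n)^2$. This follows from $\alpha\le1/2$ when $n\psi(t)\le1$, and from (\ref{gamma}) otherwise. So $n^2t^2\ge cn\psi(t){\rm Var}_*(S_n)$, and Cantelli's inequality bounds the centered probability by $(1+cn\psi(t))^{-1}$. As $n\psi(t)$ is bounded, this is at most $e^{-c'n\psi(t)}$ for some $c'>0$.

For the lower bound, note that under $P_\pi$ the variable $Z_s/\beta(s)$ has mean zero, second moment bounded below, and fourth moment bounded above by (\ref{basic}). By H\"older's inequality, $E_\pi Z_s^+=\frac12E_\pi|Z_s|\ge c\beta(s)$. The Paley-Zygmund inequality and (\ref{basic}) now give an $a\in(0,1)$ with $P_\pi(H(a,s))\ge a$ for all $s$. Thus for each $s$ some $y_0\in E$ has $P_{y_0}(H(a,s))\ge a$. Proposition \ref{many} applies with $\eta=a$, $x=*$ and $\delta$ the least positive entry of $R$.

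Take $\kappa=C_1(1+n\psi(t))$ with $C_1\ge A$. Given $C_1$, we choose $n_0$ and $t_0$ so that $\kappa\le n$, and put $s=\log(n/\kappa)$. By (\ref{gamma}),
\[ \kappa\beta(s)\ge cC_1^{\alpha/2}\,n\max\big(t,\gamma(1/n)\big), \]
with $c$ independent of $C_1$. For $C_1$ large, $a^2\kappa\beta(s)/8>nt+|E_*S_n|$. Both lower bounds now follow from (\ref{amp}). \hfill $\Box$

\medskip
{\bf Remark:} For an eigenvector we have $r=0$. When $\lambda>1/2$ and $y=n^{1-\lambda}t$, the exponent $y^2$ of (\ref{old}) is replaced by $y^{1/(1-\lambda)}$, which is larger whenever $y>1$. This agrees with the tail of the limit law found in \cite{glrs} for the elephant random walk. For fixed $t$ the exponent in Theorem \ref{finite} is linear in $n$, whatever the eigenvalues are.

\medskip
The constants of Theorem \ref{finite} depend on $R$. For bounds which are uniform in the number of colors, the relevant parameter is a mixing time. Put
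\[ D(s)=\max_x\sum_y|e^{s(R-I)}(x,y)-\pi_y|,\qquad t_{\rm mix}(\epsilon)=\inf\{s\ge0:D(s)\le\epsilon\}, \]
and let $p_n(t)$ be the supremum of $P_x(|S_n-(n+1)\pi g|>nt)$ over $x\in E$ and $\|g\|\le1$.

\begin{theorem}\label{mixing}
There are absolute constants $c,C>0$ with the following property. If $R$ is a finite irreducible stochastic matrix, $d\ge2$, and every column has an entry at least $\delta>0$, then for $n\ge2$ and $0<t\le1/C$,
\[ (\delta/2)^{C(1+ne^{-t_{\rm mix}(Ct)})}\le p_n(t)\le2\exp\big(-cnt^2e^{-t_{\rm mix}(ct)}\big). \]
\end{theorem}

{\bf Proof:} We apply the previous sections to $g-\pi g$. Then $\|m_u\|\le e^uD(u)$, and for each $u$ equality holds for a suitable $g$. The function $D$ is continuous and nonincreasing, tends to zero, and satisfies $1\le D(0)\le2$.

Let $0<\epsilon\le1$ and $\tau=t_{\rm mix}(\epsilon)$. Using $D\le2$ before $\tau$ and $D\le\epsilon$ afterwards in (\ref{mq2}), we get
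\[ \beta(s)^2\le2\epsilon^2e^{2s}+8e^{s+\tau}. \]
If $k=\lfloor\epsilon^2ne^{-\tau}\rfloor\ge1$, this gives $k\beta(\log(n/k))\le\sqrt{10}\,\epsilon n$. The upper bound follows from (\ref{explicit}) with $\epsilon=t/400$, and it is trivial if $k=0$.

For the lower bound take $k=\lceil ne^{-\tau}\rceil$. Then $s=\log(n/k)\le\tau$, so $D(s)\ge\epsilon$, and $k\beta(s)\ge\epsilon n$ for a suitable $g$. Now take $\epsilon=Ct$ with $C$ large, and apply Theorem \ref{lower} and Proposition \ref{compare}. \hfill $\Box$

\medskip
{\bf Remark:} A bound on the eigenvalues cannot replace the mixing time. Let $R$ be simple random walk on a connected $\Delta$-regular graph with $d$ vertices, $\Delta\ge2$. With probability at least $3/4$, the continuous time walk at time $s$ is within distance $4s$ of its start, hence in a set of at most $\Delta^{4s+1}$ vertices. Therefore $e^{t_{\rm mix}(1)}\ge(d/(4\Delta))^{1/(4\log\Delta)}$. For fixed $\Delta$ and $t\le1/C$, the exponential rate of $p_n(t)$ is thus at most a constant times a negative power of $d$. This applies to the nonbipartite Ramanujan graphs of degree $18$ of \cite{lps}, for which $R$ is symmetric and all nonprincipal eigenvalues have modulus at most $\sqrt{17}/9<1/2$.

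\section{Concluding remarks}

Azuma's inequality gives each draw a Gaussian weight. When an eigenvalue is at least $1/2$ this overstates the effect of the early draws, whose influence is large but bounded. At probability level $e^{-k}$ one can prescribe about $k$ initial draws, and each of them then affects a family of about $n/k$ balls. Theorems \ref{upper} and \ref{lower} show that, under the column condition, this accounts for the full order of the deviation. The estimates determine the exponent up to constant factors, and do not identify the large deviation rate function. Balance and nonnegative replacements are used in the decomposition into families, and we make no claim for urns without these properties.

\section{Appendix}

{\bf Proof of Proposition \ref{compare}:} Split $S_n$, $n\ge1$, into two families at time $1$. Each size is uniform on $\{1,\ldots,n\}$, so
\begin{equation}\label{two}
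E_xS_n^2\le2E_xY_0^2+2E_xY_1^2\le\frac4n\sup_y\sum_{j=0}^{n-1}E_yS_j^2.
\end{equation}
Since $P(N_{\log n}=j+1)\ge1/(en)$ for $0\le j<n$, the right side is at most $4e\beta(\log n)^2$. Also $E_xS_0^2\le\beta(0)^2$. Hence $B(t)\le4\beta(\log t)$.

Let $\sigma_j=\sup_xE_xS_j^2$ and $U_n=\sum_{j<n}\sigma_j$. By (\ref{two}), $\sigma_n\le4U_n/n$, and so $U_{n+1}\le(1+1/n)^4U_n$. For integers $n\ge l\ge1$ it follows that $U_n\le(n/l)^4\,lB(l)^2$ and $\sigma_n\le4(n/l)^3B(l)^2$. Taking $l=\lfloor t\rfloor\ge t/2$ gives $B(Lt)^2\le32L^3B(t)^2$.

For $u\le\log t$ we have $EN_u^3\le6e^{3u}\le6t^3$, and therefore
\[ E_xZ_u^2\le32B(t)^2\,E\max(1,N_u/t)^3\le224B(t)^2. \]
Thus $\beta(\log t)\le16B(t)$. Combining the three inequalities gives $\beta(s+\log L)\le16\cdot6\cdot4\,L^{3/2}\beta(s)$. \hfill $\Box$

\begin{thebibliography}{99}

\bibitem{ak} K. B. Athreya and S. Karlin, Embedding of urn schemes into continuous time Markov branching processes and related limit theorems, {\em Ann. Math. Statist.} 39 (1968), 1801--1817.

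\bibitem{bt} A. Bandyopadhyay and D. Thacker, A new approach to P\'olya urn schemes and its infinite color generalization, {\em Ann. Appl. Probab.} 32 (2022), 46--79.

\bibitem{bwz} A. Budhiraja, A. Waterbury and P. Zoubouloglou, Large deviations for empirical measures of self-interacting Markov chains, arXiv:2304.01384.

\bibitem{cmp} B. Chauvin, C. Mailler and N. Pouyanne, Smoothing equations for large P\'olya urns, {\em J. Theoret. Probab.} 28 (2015), 923--957.

\bibitem{dasgupta} A. Dasgupta, Azuma-Hoeffding bounds for a class of urn models, arXiv:2210.17059.

\bibitem{desmarais} C. Desmarais, Moments of P\'olya urns balanced in expectation, arXiv:2603.17804.

\bibitem{fhm} X. Fan, H. Hu and X. Ma, Cram\'er moderate deviations for the elephant random walk, arXiv:2003.12937.

\bibitem{franchini} S. Franchini, Large deviations for generalized Polya urns with arbitrary urn function, arXiv:1412.5762.

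\bibitem{glrs} H. Gu\'erin, L. Laulin, K. Raschel and T. Simon, On the limit law of the superdiffusive elephant random walk, arXiv:2409.06836.

\bibitem{janson} S. Janson, Functional limit theorems for multitype branching processes and generalized P\'olya urns, {\em Stochastic Process. Appl.} 110 (2004), 177--245.

\bibitem{jansonmom} S. Janson, Moments of balanced P\'olya urns, arXiv:2505.14198.

\bibitem{jp} S. Janson and N. Pouyanne, Moment convergence of balanced P\'olya processes, arXiv:1606.07022.

\bibitem{khas} R. Z. Khas'minskii, On positive solutions of the equation $\mathfrak{A}u+Vu=0$, {\em Theory Probab. Appl.} 4 (1959), 309--318.

\bibitem{latala} R. Lata{\l}a, Estimation of moments of sums of independent real random variables, {\em Ann. Probab.} 25 (1997), 1502--1513.

\bibitem{lps} A. Lubotzky, R. Phillips and P. Sarnak, Ramanujan graphs, {\em Combinatorica} 8 (1988), 261--277.

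\bibitem{mm} C. Mailler and J.-F. Marckert, Measure-valued P\'olya processes, arXiv:1610.09057.

\bibitem{np} M. Neri and P. Pinto, Quantitative limit theorems for generalized P\'olya urns with applications to random tree models, arXiv:2607.07309.

\bibitem{sym} J. Shi, Z. Yu and Y. Miao, Large deviation inequalities for the nonlinear unbalanced urn model, arXiv:2409.07800.

\bibitem{shriver} C. Shriver, Concentration of broadcast models on trees, arXiv:1908.08121.

\end{thebibliography}

\end{document}
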